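# Nondegenerate Gaussian amplitudes and independent warping functions are identifiable in functional mixed effects models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In mixed effects models for curve registration, each observed curve is a Gaussian process composed with an independent random warping function. We study whether these two sources of variation can be told apart when neither is restricted to a parametric family. The amplitude process is assumed to have continuous paths and increments of positive variance; a weaker condition suffices. The warping function is an arbitrary random increasing homeomorphism of the time interval. We prove that, among all models with Gaussian amplitude and independent warping, the law of the observed curve determines the mean function, the amplitude covariance and the law of the warping function, up to one deterministic time change. No condition on rank, smoothness, shape or landmarks is needed. Once the mean warp is fixed, the three components depend continuously on the observed law. A minimum distance estimator is therefore consistent for noisy curves on grids that become dense at any rate. As a special case we obtain joint identifiability of the B-spline mixed effects model with positive definite coefficient covariance. Some tied-down amplitude processes, such as the Brownian bridge, are not covered.

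**Keywords:** Curve registration; Gaussian mixtures; Identifiability; Phase and amplitude variation; Random effects; Warping function.

## 1 Introduction

Curves in a sample usually differ in the size of their features and also in the times at which these features occur, see Ramsay and Silverman (2005) and Marron et al. (2015). Two questions then precede any analysis: (i) does the distribution of the data determine the mean pattern, and the division of the variability into amplitude and phase?; (ii) can these quantities be estimated consistently without knowledge of landmarks?

The known positive answers restrict the amplitude variation. Kneip and Gasser (1992) rely on features that are shared by all curves, and Tang and Müller (2008) on amplitude perturbations that are asymptotically negligible. Kneip and Ramsay (2008) and Wagner and Kneip (2019) discuss the non-uniqueness of registration to a space of higher dimension. The closest result to ours is due to Chakraborty and Panaretos (2021), who ask which conditions on the latent process make registration identifiable under nonparametric warping. They prove identifiability for continuously differentiable processes of rank one, without assuming normality or independence. They also show that it fails in rank two, even for splines, and tentatively conclude that a low rank is effectively necessary.

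Mixed effects models take another route. They allow amplitude variation of higher rank, but take it to be Gaussian, see Gervini and Carter (2014), Rakêt et al. (2014) and Chen et al. (2026). Claeskens et al. (2021) use a Gaussian B-spline amplitude and an independent random warping function, and dispense with landmarks. They study the identifiability of the amplitude parameters when the warping parameters are known, and conversely. This leaves open whether a change in one block can be offset by a change in the other. Their consistency theorem takes identifiability as a hypothesis, together with a vanishing noise variance and a contraction property.

In this paper we show that normality and independence separate phase from amplitude, at any rank and without a parametric model for either. The only further requirement is a condition on the covariance, which holds whenever no increment of the amplitude process is deterministic (Theorem 1). To our knowledge this is the first identifiability theorem for warped scalar curves that allows an arbitrary continuous mean, amplitude variation of any size and rank, and an arbitrary law of the warp. The competing amplitudes in the counterexamples of Chakraborty and Panaretos (2021) are non-Gaussian or depend on the warp, so there is no conflict. Under the same condition we prove that the decomposition is continuous in the observed law (Theorem 2), and we deduce a consistent estimator for densely observed noisy curves (Theorem 3).

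The observed law is a continuous mixture of Gaussian laws, but this alone does not give identifiability. Already in dimension one, a mixing measure carried by a smooth curve of means and variances need not be unique (Nguyen and Nguyen, 2026). Conditioning on the initial value of the curve turns the model into a random coefficient regression, as in Beran and Hall (1992). However, the response is multivariate with a common regressor, and such regressions are not identified in general (Masten, 2018). We overcome this by combining Gaussian changes of measure with the monotonicity of the warps. Lemma 1 adapts the rank-one argument of Chakraborty and Panaretos (2021). The rescaling in Lemma 5 is an elementary one-dimensional relative of the analysis of differential constraints on measures in De Philippis and Rindler (2016).

Section 2 contains the model, the identifiability theorem and its consequences. Section 3 deals with stability and estimation, and Section 4 with what remains open. The proofs are collected in the Appendices.

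## 2 The model and its identifiability

### 2.1 A nonparametric functional mixed model with warping function

Let $\mathcal C$ be the space of continuous real functions on $[0,1]$, with the supremum norm $\|\cdot\|$. Let $\mathcal W\subset\mathcal C$ be the group of increasing homeomorphisms of $[0,1]$, with identity $\mathrm{id}$. Both are Polish spaces, and composition and inversion are continuous.

**Definition 1.** A *model* is a pair $(X,w)$ of independent random elements, where $X=\mu+U$ is a Gaussian process with paths in $\mathcal C$, mean $\mu$ and covariance function $K$, and $w$ takes values in $\mathcal W$. It generates the curve
$$Y(t)=\mu\{w^{-1}(t)\}+U\{w^{-1}(t)\},\qquad t\in[0,1].\tag{1}$$
The model is *centered* if $\mathrm E\,w=\mathrm{id}$.

The covariance may have finite or infinite rank. We write $K_u=K(u,\cdot)$, and we use a tilde for all objects that belong to a second model.

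For a deterministic $\gamma\in\mathcal W$, the model $(X\circ\gamma,w\circ\gamma)$ generates the same curve as $(X,w)$. The choice $\gamma=(\mathrm E\,w)^{-1}$ makes it centered. Centering therefore only fixes the time scale.

**Assumption A.** *For all $0\le l<r\le1$ there is a point $z\in\{0,l,r,1\}$ such that $K_z$ is not constant on $[l,r]$.*

If $K_l$ and $K_r$ are both constant on $[l,r]$, then $K(l,l)=K(l,r)=K(r,r)$. Hence Assumption A holds whenever
$$\mathrm{Var}\{X(u)-X(v)\}>0\qquad\text{for all }u\ne v.\tag{2}$$
This covers every strictly positive definite covariance, as well as Brownian and fractional Brownian motion. It also covers every finite expansion whose basis separates points and whose coefficients have a positive definite covariance matrix. Assumption A further holds for every nonconstant stationary covariance, including periodic and compactly supported ones. It does not involve $\mu$, and it is preserved by deterministic time changes.

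### 2.2 Identifiability of the global model

**Theorem 1.** *Let $(X,w)$ be a model that satisfies Assumption A, and let $(\tilde X,\tilde w)$ be any model. Then $Y$ and $\tilde Y$ have the same law if and only if there is a deterministic $\gamma\in\mathcal W$ such that*
$$\tilde\mu=\mu\circ\gamma,\qquad \tilde K(u,v)=K\{\gamma(u),\gamma(v)\}\ \text{ for all }u,v,\qquad \tilde w\overset{d}{=}w\circ\gamma .$$
*If both models are centered, then $\gamma=\mathrm{id}$.*

Note that Assumption A is not imposed on the competing model. Taking $(\tilde X,\tilde w)=(Y,\mathrm{id})$ shows that, under Assumption A, the curve $Y$ is Gaussian if and only if $w$ is deterministic. Thus phase variation can never be absorbed into a Gaussian amplitude of higher rank.

An individual warp need not be a function of its curve. But for a centered model the theorem identifies the joint law of $(w,Y)$, and hence the predictor $\mathrm E(w\mid Y)$.

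### 2.3 B-spline amplitudes and sparse observations

When the amplitude lies in a given spline space, even the deterministic time change disappears.

**Corollary 1.** *Let $(B_l)$ be a B-spline basis of degree $p\ge1$ with simple interior knots. Consider all models with $U=\sum_l\alpha_lB_l$, where $\boldsymbol\alpha\sim\mathcal N(\mathbf 0,\Sigma)$ and $\Sigma$ is positive definite. The mean $\mu\in\mathcal C$ and the law of $w$ are arbitrary, and no centering is imposed. Within this class, the law of $Y$ determines $\mu$, $\Sigma$ and the law of $w$.*

This class contains the model of Claeskens et al. (2021) with a common amplitude basis and positive variance components. There $w=w(\cdot;\boldsymbol\theta)$ with $\boldsymbol\theta\sim\mathcal N(\boldsymbol\theta_0,\Sigma^{\boldsymbol\theta})$. So $(\boldsymbol\theta_0,\Sigma^{\boldsymbol\theta})$ is identified as well, for any injective parametrization of the warps.

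It is not necessary to observe complete curves.

**Corollary 2.** *Suppose that one observes $T$ and the pairs $(t_j,\,Y(t_j)+\varepsilon_j)$, $j=1,\dots,T$. Here $T$ is a random integer with unbounded support, the $t_j$ are i.i.d. with a positive density on $[0,1]$, and the $\varepsilon_j$ are i.i.d. with mean zero and unknown law. Assume that $T$, $(t_j)$, $(\varepsilon_j)$ and $Y$ are independent. Then the law of the observations determines the law of $Y$, so that Theorem 1 and Corollary 1 apply.*

For example, $T$ may be Poisson with an arbitrarily small positive mean.

### 2.4 The role of the assumptions

Normality cannot be dropped, since $(X,w)$ and $(Y,\mathrm{id})$ generate the same curve. Some nondegeneracy is needed too. If $X$ is almost surely constant on an interval, a warp that acts only inside this interval has no effect. The following example shows that independence is also essential.

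**Example 1.** Let $X(u)=\xi_0+\xi_1u+\xi_2u(1-u)$ with independent standard normal coefficients, so that (2) holds. Define $X^*$ by changing the sign of $\xi_2$ on the event $\{|\xi_2|<|\xi_1|\}$. Then $X^*$ has the same Gaussian law as $X$. On this event both curves are strictly monotone and have the same end values. Put $w=X^{-1}\circ X^*$ on the event and $w=\mathrm{id}$ elsewhere. Then $X^*\circ w^{-1}=X$. The same curve is thus generated without phase variation, and by a Gaussian amplitude with a dependent, genuinely random warp.

### 2.5 Outline of the proof

The value $X(0)=Y(0)$ is not affected by the warp. Reweighting the law of $Y$ by $\exp\{aY(0)\}$ adds $aK_0$ to the amplitude. As $a\to\infty$ this reveals a warped copy of the deterministic function $K_0$, and with it the warp wherever $K_0$ is not locally constant. On the remaining intervals the amplitude is still visible, and their end points can take over the role of $0$. A maximality argument then identifies the law of $w$.

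The main difficulty is the covariance at a point $u$ where $K_0$ is strictly monotone. In the limit, a vertical fluctuation at such a point looks like a small horizontal one. We therefore expand to all orders in $1/a$, and resum the expansion into a family of differential equations with a free parameter $b$. Their behavior as $b\to\infty$ reveals a warped copy of $K_u-cK_0$ for some constant $c$. This determines $K_u$.

## 3 Estimation procedure and asymptotic properties

### 3.1 Stability of the decomposition

Identifiability usually yields consistency only over compact parameter sets. Here centering supplies the compactness.

**Theorem 2.** *Let $(X,w)$ be a centered model that satisfies Assumption A, and let $(X_k,w_k)$, $k\ge1$, be arbitrary centered models. If $Y_k\to Y$ in distribution in $\mathcal C$, then $\mu_k\to\mu$ and $K_k\to K$ uniformly, and $w_k\to w$ in distribution in $\mathcal W$.*

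In this statement and its proof, $\mu_k$ and $K_k$ are the mean and covariance of $X_k$.

### 3.2 A consistent estimator

Let $Y_1,\dots,Y_n$ be independent copies of $Y$. We observe
$$Y_{i,j}=Y_i(t_{i,j})+\varepsilon_{i,j},\qquad j=1,\dots,T_i,\quad i=1,\dots,n,$$
at fixed, increasing time points that may depend on $n$. Let $\Delta_n$ be the largest distance, over all $i\le n$, between consecutive points of $0,t_{i,1},\dots,t_{i,T_i},1$.

**Assumption B.** *We have $\Delta_n\to0$. The errors have mean zero, are uncorrelated within each curve, and have variances bounded by a constant $\sigma^2$.*

Divide $[0,1]$ into $k_n=\lceil\Delta_n^{-1/3}\rceil$ equal bins and average the observations of curve $i$ in each bin, using zero for an empty bin. Let $\hat Y_i$ be the linear spline that takes these values at the bin midpoints and is constant on the two outer half bins. Let $\hat{\mathbb P}_n$ be the empirical law of $\hat Y_1,\dots,\hat Y_n$.

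Denote by $d_{\rm BL}$ the bounded Lipschitz distance between laws on $\mathcal C$, which metrizes weak convergence. Fix a sequence of centered models whose laws are weakly dense among the laws of all centered models. Such a sequence exists by separability. Let $\mathbb P_1,\mathbb P_2,\dots$ be the laws of the curves they generate. The estimator is the first model in the sequence for which
$$d_{\rm BL}(\mathbb P_k,\hat{\mathbb P}_n)\le\inf_{k'}d_{\rm BL}(\mathbb P_{k'},\hat{\mathbb P}_n)+1/n .$$
This is the classical minimum distance principle, used for random coefficient models by Beran and Millar (1994). Write $\hat\mu$, $\hat K$ and $\hat P_w$ for the mean, the covariance and the warping law of the selected model.

**Theorem 3.** *Suppose that the true model is centered, with warping law $P_w$, and that Assumptions A and B hold. Then, as $n\to\infty$,*
$$\|\hat\mu-\mu\|+\sup_{u,v}|\hat K(u,v)-K(u,v)|+d_{\rm BL}(\hat P_w,P_w)\longrightarrow0\quad\text{in probability.}$$

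The noise does not have to vanish, no relation between $n$ and the $T_i$ is required, and no smoothness class or rank has to be specified.

## 4 Conclusion and further discussion

Under Assumption A, a Gaussian amplitude and an independent warp form a nonparametric model whose decomposition is unique up to the time scale, stable, and consistently estimable. Spline bases and parametric warps remain useful for computation, but they are not what separates phase from amplitude.

We do not claim that Assumption A is necessary. It fails exactly when there is an interval $[l,r]$ on which the increments of $X$ are independent of $(X(0),X(l),X(r),X(1))$. In that case $X(r)-X(l)$ is deterministic. The Brownian bridge is an example, and so is a deterministic amplitude. We do not know whether Theorem 1 holds for every Gaussian process that is not almost surely constant on any interval. Our results also give no rate of convergence, and the estimator of Section 3.2 is not proposed as a practical algorithm.

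## A Proof of results in Section 2

The standard facts that we use are listed in Appendix C.

### A.1 Warped deterministic functions

For a continuous function $\phi$ on $[l,r]$, let $N(\phi)$ be the set of points of $(l,r)$ that have no neighborhood on which $\phi$ is constant.

**Lemma 1.** *Let $\phi,\tilde\phi$ be continuous on $[l,r]$. Let $w,\tilde w:[l,r]\to[0,1]$ be random, continuous and strictly increasing, with $w(l)=\tilde w(l)$, $w(r)=\tilde w(r)$ and $\mathrm E\,w=\mathrm E\,\tilde w$. Put $g=\tilde w^{-1}\circ w$. If $\phi=\tilde\phi\circ g$ almost surely, then $\phi=\tilde\phi$, and almost surely $g=\mathrm{id}$ on $N(\phi)$.*

*Proof.* Let $h$ be an increasing homeomorphism of $[l,r]$ with $\phi\circ h=\phi$. On a component of $\{u:h(u)\ne u\}$, all forward orbits of $h$ converge to the same end point, so $\phi$ is constant there. Hence $h$ fixes $N(\phi)$ pointwise.

Fix one realization $g_0$ with $\phi=\tilde\phi\circ g_0$. The preceding remark applies to $h=g_0^{-1}\circ g$, so almost surely $g=g_0$ on $N(\phi)$. For $u\in N(\phi)$ we get $w(u)=\tilde w\{g_0(u)\}$, and therefore $\mathrm E\,w(u)=\mathrm E\,w\{g_0(u)\}$. Since $\mathrm E\,w$ is strictly increasing, $g_0(u)=u$.

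Thus $g_0$ fixes the closed set $N(\phi)\cup\{l,r\}$ and maps each complementary interval onto itself. As $\phi$ is constant on these intervals, $\tilde\phi=\phi\circ g_0^{-1}=\phi$. □

**Lemma 2.** *Let $\phi$ be continuous on $[l,r]$, and let $u<v$ satisfy $\phi(u)\ne\phi(v)$. There is $\delta>0$ such that every increasing homeomorphism $g$ of $[l,r]$ with $\sup|\phi\circ g-\phi|<\delta$ satisfies $g(u)<v$ and $g^{-1}(u)<v$.*

*Proof.* Put $\eta=|\phi(v)-\phi(u)|$. By uniform continuity there is an integer $k_0$ such that $[l,r]$ does not contain $k_0$ nonoverlapping intervals across each of which $\phi$ changes by at least $\eta/2$. Take $\delta=\eta/(4k_0)$.

If $g(u)\ge v$, the images of $[u,v]$ under the iterates $g^k$, $0\le k<k_0$, do not overlap. Across the $k$th image, $\phi$ changes by at least $\eta-2k\delta\ge\eta/2$, a contradiction. The same argument applies to $g^{-1}$, since $\sup|\phi\circ g^{-1}-\phi|=\sup|\phi\circ g-\phi|$. □

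### A.2 Couplings

In Sections A.2–A.4 we fix two centered models with $Y\overset d=\tilde Y$. A *coupling* is a law of $(X,w,\tilde X,\tilde w)$ under which $(X,w)$ and $(\tilde X,\tilde w)$ have their given laws. We always write $g=\tilde w^{-1}\circ w$, so that $Y=\tilde Y$ is equivalent to $X=\tilde X\circ g$.

Let $F\subset[0,1]$ be a closed set containing $0$ and $1$, and let $G=[0,1]\setminus F$. The components of $G$ are called *gaps*.

**Definition 2.** An *$F$-coupling* is a coupling under which, almost surely,
$$g=\mathrm{id}\ \text{ on }F,\qquad X=\tilde X\circ g\ \text{ on }G\cup\{0,1\}.\tag{3}$$
The set $F$ is *admissible* if an $F$-coupling exists. A point $z$ is *matched* by a coupling if $X(z)=\tilde X(z)$ almost surely.

By gluing, there is a coupling with $Y=\tilde Y$, so $\{0,1\}$ is admissible. Under an $F$-coupling, $g$ maps each gap onto itself, and the second identity in (3) extends to the closure $\bar G$. Hence $0$, $1$ and the end points of all gaps are matched.

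**Lemma 3.** *The closure of the union of a nonempty chain of admissible sets is admissible.*

*Proof.* Let $F^*$ be this closure and $G^*$ its complement. For $F$ in the chain, consider the couplings under which $g=\mathrm{id}$ on $F$ and $X=\tilde X\circ g$ on $G^*\cup\{0,1\}$. These conditions define a closed subset of $(\mathcal C\times\mathcal W)^2$. The corresponding sets of couplings are therefore compact, and they are nonempty and nested. Under a coupling in their intersection, $g$ almost surely fixes a countable dense subset of $F^*$, and hence $F^*$. □

**Lemma 4.** *Let $z$ be matched by an $F$-coupling $\pi$, and put $\phi=K_z$. Let $N$ be the set of points of $G$ near which $\phi$ is not constant. Let $M\subset N$ be the open set of points of $G$ near which $\phi$ is strictly monotone.*

*(i) We have $\tilde K_z=K_z$ on $\bar G$.*

*(ii) For every $a>0$ there is a coupling $\pi_a$ under which, almost surely, $g=\mathrm{id}$ on $F$ and*
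$$X+a\phi=(\tilde X+a\phi)\circ g\quad\text{on }\bar G.\tag{4}$$

*(iii) The set $F'=F\cup N$ is closed, and there is an $F'$-coupling that matches every point of $N\setminus M$.*

*Proof.* Put $\tilde\phi=\tilde K_z$. Since $0$, $1$ and $z$ are matched by $\pi$, the functions $\phi$ and $\tilde\phi$ agree at these three points, and $\mu(z)=\tilde\mu(z)$.

Reweight $\pi$ by $\exp[a\{X(z)-\mu(z)\}-a^2K(z,z)/2]$. This weight is a function of $X$ alone, and also a function of $\tilde X$ alone. By the Cameron–Martin formula, the two marginals of the new law are the original laws of $(X+a\phi,w)$ and $(\tilde X+a\tilde\phi,\tilde w)$. Property (3) is preserved.

Subtracting $a\phi$ and $a\tilde\phi$, we obtain a coupling $\pi_a$. Under it, $g=\mathrm{id}$ on $F$, the points $0$ and $1$ are matched, and
$$X+a\phi=(\tilde X+a\tilde\phi)\circ g\quad\text{on }\bar G.\tag{5}$$

Along some sequence $a\to\infty$, the laws $\pi_a$ converge to a coupling $\pi'$. By the Skorokhod representation we may assume that quadruples $(X_a,w_a,\tilde X_a,\tilde w_a)$ with laws $\pi_a$ converge almost surely to $(X,w,\tilde X,\tilde w)$ with law $\pi'$. Then $g_a\to g$ uniformly, $g=\mathrm{id}$ on $F$, and $\pi'$ matches $0$ and $1$.

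Dividing (5) by $a$ gives $\phi=\tilde\phi\circ g$ on $\bar G$. Lemma 1, applied to each gap, shows that $\phi=\tilde\phi$ on $\bar G$ and that $g=\mathrm{id}$ on $N$. This proves (i) and (ii).

The set $G'=G\setminus N$ is open, and $\phi$ is constant on each of its components. If $u\in G'$, then $g(u)$ lies in the same component as $u$, and so does $g_a(u)$ for large $a$. The terms $a\phi$ then cancel in (4), and in the limit $X(u)=\tilde X\{g(u)\}$. Thus $\pi'$ is an $F'$-coupling.

Finally, let $u\in N\setminus M$. If $u$ lies in the closure of $G'$, it is matched by continuity, because $g(u)=u$. Otherwise, every sufficiently small open interval $I\ni u$ is contained in $N$. On $I$ the function $\phi$ is not strictly monotone and has no interval of constancy, so it is not monotone. There are thus $u_1<u_2<u_3$ in $I$ such that $\phi(u_2)$ is larger than both $\phi(u_1)$ and $\phi(u_3)$, or smaller than both. We treat the first case; in the second, use minima.

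Since $g_a(u_1)\to u_1$ and $g_a(u_3)\to u_3$, for large $a$ the interval $[g_a(u_1),g_a(u_3)]$ lies in $I$, and $\phi$ has the same maximum $\phi^*$ on it as on $[u_1,u_3]$. By (4),
$$\max_{[u_1,u_3]}(X_a+a\phi)-a\phi^*=\max_{[g_a(u_1),g_a(u_3)]}(\tilde X_a+a\phi)-a\phi^*.$$
The left side lies between $\inf_IX_a$ and $\sup_IX_a$. The right side lies between $\inf_I\tilde X_a$ and $\sup_I\tilde X_a$. Letting $a\to\infty$ and then shrinking $I$ gives $X(u)=\tilde X(u)$. □

### A.3 The law of the warping function

**Proposition 1.** *If $(X,w)$ satisfies Assumption A, then $w\overset d=\tilde w$.*

*Proof.* By Lemma 3 and Zorn's lemma there is a maximal admissible set $F$. Suppose that it has a gap $(l,r)$. The point $z$ given by Assumption A is matched, and the set $N$ in Lemma 4 is not empty. Lemma 4(iii) then contradicts maximality. Hence $F=[0,1]$, which means that $w=\tilde w$ under some coupling. □

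### A.4 Intervals of monotonicity

**Proposition 2.** *In the setting of Lemma 4, suppose that $w\overset d=\tilde w$. Then $\mu=\tilde\mu$ on $M$ and $K=\tilde K$ on $M\times G$.*

*Proof.* Let $J=[v_0,v_1]$, with $v_0<v_1$, be contained in a gap $(l,r)$, and let $\phi$ be strictly monotone on $J$. By continuity, it suffices to show that $\mu=\tilde\mu$ on each such $J$, and that $J$ contains one point $u$ with $K_u=\tilde K_u$ on $G$. Let $I$ be the open interval between $\phi(v_0)$ and $\phi(v_1)$.

*Step 1: two observables.* Let $\tau$ be uniform on $[0,1]$ and independent of everything else. Put $V=w^{-1}(\tau)$ and $\tilde V=\tilde w^{-1}(\tau)=g(V)$. By centering, $\mathrm P(V\le u)=\mathrm E\,w(u)=u$, so $V$ is uniform. The pair $(w,V)$ is independent of $X$, and it has the same law as $(\tilde w,\tilde V)$.

Next take any gap $(l',r')$, possibly equal to $(l,r)$, and rescale the warp on it:
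$$w_\circ(v)=\frac{w(v)-w(l')}{w(r')-w(l')},\qquad v\in[l',r'].$$
For finitely many rational numbers $\beta_i$ and rational $\tau_i\in[0,1]$, define
$$L_wf=\sum_i\beta_i\,f\{w_\circ^{-1}(\tau_i)\}.$$
There are countably many such functionals $L$. Write $s=1/a$. Under $\pi_a$ the two warps agree at $l'$ and $r'$, so (4) gives
$$L_w(\phi+sX)=L_{\tilde w}(\phi+s\tilde X).\tag{6}$$

*Step 2: localization.* Fix integers $d,j\ge0$ and $\chi\in C_c^\infty(I)$. Choose $v_0<u_0<u_1<v_1$ such that the support of $\chi$ lies strictly between $\phi(u_0)$ and $\phi(u_1)$. Define a smooth function $\psi$ on $\mathbb R$ as follows.

- If $j\le d$, let $\psi=\chi^{(d-j)}$ and $P=0$.
- If $j>d$, let $\psi$ be the $(j-d)$-fold primitive of $\chi$ that vanishes near $\phi(v_0)$. On the other side of the support of $\chi$ it equals a polynomial $P$ of degree less than $j-d$.

In both cases $\psi^{(j-k)}=\chi^{(d-k)}$ for $0\le k\le\min(j,d)$. Put
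$$\Psi(u,y)=\psi(y)\,\mathbf 1\{u\in J\}+P(y)\,\mathbf 1\{v_1<u\le r\}.$$

We claim that there is $\delta>0$, not depending on $s$, with the following property. Under $\pi_{1/s}$, on the event $s(\|X\|+\|\tilde X\|)<\delta$,
$$\Psi\{V,(\phi+sX)(V)\}=\Psi\{\tilde V,(\phi+s\tilde X)(\tilde V)\}.\tag{7}$$

Both sides vanish if $V\notin[l,r]$. Otherwise the two second arguments have a common value $y$, by (4), and $y$ is within $\delta$ of both $\phi(V)$ and $\phi(\tilde V)$. For small $\delta$ and $|y-\phi(u)|<\delta$, we have $\Psi(u,y)=0$ if $u\le u_0$, and $\Psi(u,y)=P(y)$ if $u_1\le u\le r$.

On the event considered, (4) also gives $\sup_{[l,r]}|\phi\circ g-\phi|<\delta$. Apply Lemma 2 to the pairs $(v_0,u_0)$, $(u_0,u_1)$ and $(u_1,v_1)$. For small $\delta$, both $g$ and $g^{-1}$ then map $[u_0,u_1]$ into $J$, and both map $u_0$ below $u_1$. If $V$ or $\tilde V$ lies in $[u_0,u_1]$, both lie in $J$, and both sides of (7) equal $\psi(y)$. If neither does, they lie on the same side of $[u_0,u_1]$, and (7) holds again. This proves the claim.

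*Step 3: expansion to all orders.* Define
$$H(s)=\mathrm E\big[\Psi\{V,(\phi+sX)(V)\}\,\{L_w(\phi+sX)\}^d\big],$$
and define $\tilde H$ likewise. These functions depend only on the two models, so we may evaluate both under $\pi_{1/s}$. By (6) and (7), the integrands agree outside an event whose probability is $O(s^k)$ for every $k$. Their second moments are bounded for $s\le1$. By the Cauchy–Schwarz inequality, $H(s)-\tilde H(s)=O(s^k)$ for every $k$ as $s\downarrow0$.

All derivatives of $\psi$ have polynomial growth, so $H$ and $\tilde H$ are smooth. They therefore have the same Taylor coefficient of order $j$ at zero. The event $\{v_1<V\le r\}$ contributes a polynomial in $s$ of degree less than $j$, which does not affect this coefficient. Hence
$$\sum_{k=0}^{\min(j,d)}\binom dk\frac1{(j-k)!}\,\mathrm E\big[\mathbf 1_J(V)\,\chi^{(d-k)}\{\phi(V)\}\,X(V)^{j-k}(L_w\phi)^{d-k}(L_wX)^k\big]$$
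is the same in both models. This expression no longer involves $\psi$. Multiply it by $b^j$ and sum over $j\ge0$, which is allowed because $\|X\|$ has exponential moments. We find that, for every $b>0$,
$$\sum_{k=0}^{d}\binom dk b^k\,\mathrm E\big[\mathbf 1_J(V)\,\chi^{(d-k)}\{\phi(V)\}\,e^{bX(V)}(L_w\phi)^{d-k}(L_wX)^k\big]\tag{8}$$
is the same in both models.

For $d=0$, expression (8) equals $\int_J\chi\{\phi(u)\}\exp\{b\mu(u)+b^2K(u,u)/2\}\,du$. Since $\chi$ and $b$ are arbitrary and $\phi$ is injective on $J$, continuity gives
$$\mu(u)=\tilde\mu(u),\qquad K(u,u)=\tilde K(u,u),\qquad u\in J.\tag{9}$$

*Step 4: a row of the covariance.* Let $Q_u$ be a regular conditional law of $w$ given $V=u$. It serves for both models. For fixed $w$ and $u$, the Cameron–Martin formula gives
$$\mathrm E\{e^{bX(u)}(L_wX)^k\}=e^{b\mu(u)+b^2K(u,u)/2}\;\mathrm E(L_wX+bL_wK_u)^k.$$

Use $x=\phi(u)$ as a coordinate on the interior of $J$, and let $\lambda$ be the image of Lebesgue measure on $I$. Put $q_1(x)=\mu(u)$ and $q_2(x)=K(u,u)/2$. Define
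$$p_k(x,b)=\binom dk\int(L_w\phi)^{d-k}\big\{\mathrm E(L_wX+bL_wK_u)^k-\mathrm E(L_w\tilde X+bL_w\tilde K_u)^k\big\}\,Q_u(dw),$$
where the inner expectations are over $X$ and $\tilde X$ only. This is a polynomial in $b$ of degree at most $k$, with bounded Borel coefficients. Its coefficient of $b^k$ is
$$c_k(x)=\binom dk\int(L_w\phi)^{d-k}\big\{(L_wK_u)^k-(L_w\tilde K_u)^k\big\}\,Q_u(dw).$$
By (9), the equality of (8) in the two models reads
$$\sum_{k=0}^d b^k\int_I\chi^{(d-k)}(x)\,e^{bq_1(x)+b^2q_2(x)}\,p_k(x,b)\,\lambda(dx)=0 .$$

We apply Lemma 5 of Appendix C to the countable family of these equations, indexed by $d\ge1$ and $L$. It provides one point $x_0=\phi(u)$ and one constant $c$ such that $\sum_k(-c)^{d-k}c_k(x_0)=0$ for all $d$ and $L$. By the binomial theorem, this says that
$$\int\{L_w(K_u-c\phi)\}^d\,Q_u(dw)=\int\{L_w(\tilde K_u-c\phi)\}^d\,Q_u(dw).$$

Bounded random variables are determined in law by their moments. By the Cramér–Wold device and continuity, the random functions $(K_u-c\phi)\circ w_\circ^{-1}$ and $(\tilde K_u-c\phi)\circ w_\circ^{-1}$ therefore have the same law under $Q_u$. By gluing, they are almost surely equal for two suitably coupled copies of $w_\circ$. These copies have the same end values and the same mean. Lemma 1 gives $K_u-c\phi=\tilde K_u-c\phi$ on $[l',r']$. Since the gap $(l',r')$ was arbitrary, $K_u=\tilde K_u$ on $G$. □

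### A.5 Proof of Theorem 1

The "if" part is clear. For the converse, we first suppose that both models are centered. Proposition 1 gives $w\overset d=\tilde w$.

Call an admissible set $F$ *complete* if $\mu=\tilde\mu$ on $F$ and $K=\tilde K$ on $F\times[0,1]$. The set $\{0,1\}$ is complete, by Lemma 4(i) with $z=0$ and $z=1$. By Lemma 3 and continuity, the closure of the union of a chain of complete sets is complete. So there is a maximal complete set $F$.

Suppose that $F$ has a gap $(l,r)$. Take $z$ from Assumption A, and let $N\ne\emptyset$, $M$ and $F'=F\cup N$ be as in Lemma 4. We show that the admissible set $F'$ is complete.

Let $u\in N$. Then $\mu(u)=\tilde\mu(u)$, by Proposition 2 if $u\in M$ and by Lemma 4(iii) otherwise. Since covariances are symmetric, the equality $K(u,v)=\tilde K(u,v)$ holds for every $v$:

- If $v\in F$, it follows from the completeness of $F$.
- If $v\in G$ and one of $u,v$ lies in $M$, it follows from Proposition 2.
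- If $u,v\in N\setminus M$, both points are matched by the coupling of Lemma 4(iii).
- If $u\in N\setminus M$ and $v\in G\setminus N$, apply Lemma 4(i) to that $F'$-coupling, with $z=u$.

This contradicts maximality. Hence $F=[0,1]$, so $\mu=\tilde\mu$ and $K=\tilde K$.

For general models, apply this result to their centered versions. It gives the assertion with $\gamma=(\mathrm E\,w)^{-1}\circ\mathrm E\,\tilde w$. Conversely, $\tilde w\overset d=w\circ\gamma$ forces this value of $\gamma$, which is the identity for centered models. □

### A.6 Proof of Corollary 1

Let $\mathcal S$ be the spline space. It contains $\mathrm{id}$, so (2) holds. If two models of the class generate the same law, Theorem 1 gives $\tilde U\overset d=U\circ\gamma$. The laws of $U$ and $\tilde U$ both have support $\mathcal S$, so $f\circ\gamma\in\mathcal S$ for every $f\in\mathcal S$.

In particular $\gamma$ and its $p$th power belong to $\mathcal S$. Comparing degrees shows that $\gamma$ is affine between consecutive knots. For an interior knot $\kappa$, the spline $(\gamma-\kappa)_+^p$ has zero set $[0,\gamma^{-1}(\kappa)]$, so $\gamma^{-1}(\kappa)$ is an interior knot. A strictly increasing map of a finite set into itself is the identity. Thus $\gamma$ fixes all knots, and $\gamma=\mathrm{id}$. Finally, $K$ determines $\Sigma$ because the $B_l$ are linearly independent. □

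### A.7 Proof of Corollary 2

For every $k$ we have $\mathrm P(T\ge k)>0$. Conditionally on $T\ge k$ and on $t_1,\dots,t_k$, the product of the first $k$ responses has mean $\mathrm E\prod_{j\le k}Y(t_j)$. This function is continuous on $[0,1]^k$, so it is determined everywhere, also when some arguments coincide. All mixed moments of $Y$ are thus known. Since $\|Y\|=\|X\|$ has exponential moments, they determine the law of $Y$. □

## B Proof of results in Section 3

We write $\omega(f,\delta)=\sup_{|u-v|\le\delta}|f(u)-f(v)|$.

### B.1 Proof of Theorem 2

*Tightness of the amplitudes.* Condition on $X_k$, and suppose that $|X_k(v)-X_k(u)|>\eta$ for some $u,v$ with $0<v-u\le\delta$. By independence, centering and Markov's inequality, $w_k(v)-w_k(u)\le2\delta$ with conditional probability at least $1/2$. As $X_k=Y_k\circ w_k$, it follows that
$$\mathrm P\{\omega(X_k,\delta)>\eta\}\le2\,\mathrm P\{\omega(Y_k,2\delta)>\eta\}.$$
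Also $X_k(0)=Y_k(0)$. Since $(Y_k)$ is tight in $\mathcal C$, so is $(X_k)$.

*Limits of the warps.* Put $h_k=\{(\mathrm{id}+w_k)/2\}^{-1}$. These functions are increasing and 2-Lipschitz, so they lie in a compact subset of $\mathcal C$. Moreover $w_k\circ h_k=2\,\mathrm{id}-h_k$, so that
$$X_k\circ h_k=Y_k\circ(2\,\mathrm{id}-h_k).$$
Every subsequence has a further subsequence along which $(X_k,h_k,Y_k)$ converges in distribution to some $(X^*,h,Y^*)$. We may assume that the convergence is almost sure. Then $X^*$ is Gaussian and independent of $h$, we have $Y^*\overset d=Y$, and $X^*\circ h=Y^*\circ(2\,\mathrm{id}-h)$.

By Assumption A, every interval contains two points between which the increment of $X$ has positive variance. So, almost surely, neither $X$ nor $Y^*$ is constant on any interval. If $h$ were constant on an interval, the last identity would make $Y^*$ constant on an interval. Hence $h\in\mathcal W$.

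Consequently $w_k=2h_k^{-1}-\mathrm{id}$ converges uniformly to a continuous nondecreasing function $w^*$. It is independent of $X^*$, and it satisfies $\mathrm E\,w^*=\mathrm{id}$ and $X^*=Y^*\circ w^*$.

Suppose that $\mathrm P\{w^*(u)=w^*(v)\}>0$ for some rational $u<v$. Then $X^*$ is constant on $[u,v]$ with positive probability. A Gaussian variable with an atom at zero vanishes almost surely, so $X^*$ is almost surely constant on $[u,v]$. Since $Y^*$ has no interval of constancy, this forces $w^*(u)=w^*(v)$ almost surely, in contradiction with $\mathrm E\,w^*=\mathrm{id}$. Hence $w^*\in\mathcal W$.

*Conclusion.* The pair $(X^*,w^*)$ is a centered model that generates the law of $Y$. By Theorem 1 it has the law of $(X,w)$. Therefore $(X_k,w_k)\to(X,w)$ in distribution along the whole sequence.

If $(u_k,v_k)\to(u,v)$, the Gaussian vectors $(X_k(u_k),X_k(v_k))$ converge in distribution to $(X(u),X(v))$, so their means and covariances converge. By compactness of $[0,1]^2$, this gives the uniform convergence of $\mu_k$ and $K_k$. □

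### B.2 Proof of Theorem 3

Each bin contains at least $\lfloor1/(k_n\Delta_n)\rfloor-1$ design points of each curve. Let $\bar\varepsilon_{i,m}$ be the average error of curve $i$ in bin $m$. For large $n$,
$$\|\hat Y_i-Y_i\|\le\omega(Y_i,2/k_n)+\max_m|\bar\varepsilon_{i,m}|,\qquad \mathrm E\max_m\bar\varepsilon_{i,m}^{\,2}\le\frac{k_n\sigma^2}{\lfloor1/(k_n\Delta_n)\rfloor-1}=O(\Delta_n^{1/3}).$$
By dominated convergence, $\max_{i\le n}\mathrm E\|\hat Y_i-Y_i\|\to0$.

Let $\mathbb P$ be the law of $Y$. The empirical law of $Y_1,\dots,Y_n$ converges weakly to $\mathbb P$ almost surely. Its distance to $\hat{\mathbb P}_n$ is at most $n^{-1}\sum_i\|\hat Y_i-Y_i\|$. Hence $d_{\rm BL}(\hat{\mathbb P}_n,\mathbb P)\to0$ in probability.

The map $(x,w)\mapsto x\circ w^{-1}$ is continuous, so $\inf_kd_{\rm BL}(\mathbb P_k,\mathbb P)=0$. The index $\hat k$ of the selected model therefore satisfies
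$$d_{\rm BL}(\mathbb P_{\hat k},\mathbb P)\le2\,d_{\rm BL}(\hat{\mathbb P}_n,\mathbb P)+1/n .$$
By Theorem 2, the loss in Theorem 3 is smaller than any given $\eta>0$ as soon as the left side is small enough. □

## C Additional useful results and tools

We use the following standard facts, for which we refer to Bogachev (1998), Billingsley (1999) and Dudley (2002).

- *Fernique's theorem.* If $X$ is Gaussian in $\mathcal C$, then $\mathrm E\,e^{b\|X\|}<\infty$ for every $b$.
- *Cameron–Martin formula.* Reweighting the law of $X$ by $\exp[a\{X(z)-\mu(z)\}-a^2K(z,z)/2]$ gives the law of $X+aK_z$.
- *Couplings on Polish spaces.* The laws with two given marginals form a weakly compact set. A weakly convergent sequence of laws can be realized by almost surely convergent random elements (Skorokhod representation). If $f(Z)\overset d=\tilde f(\tilde Z)$ for Borel maps $f,\tilde f$, then $Z$ and $\tilde Z$ can be coupled so that $f(Z)=\tilde f(\tilde Z)$ almost surely (gluing).

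From real analysis we need that a function of bounded variation is differentiable almost everywhere. We also need that, if a finite signed measure $\nu$ has an absolutely continuous part with density $f$, then for Lebesgue almost every $x_0$,
$$\rho^{-1}\,|\nu-f(x_0)\,dx|\big([x_0-\rho,x_0+\rho]\big)\longrightarrow0\qquad(\rho\downarrow0),\tag{10}$$
see Folland (1999, Chapter 3).

The following lemma is the reason why no smoothness has to be assumed. Its equations are either trivial, or they force the regularity that is needed to pass to the limit in them.

**Lemma 5.** *Let $\lambda$ be a nonzero finite measure on a bounded open interval $I$. Let $q(x,b)=bq_1(x)+b^2q_2(x)$, with $q_1,q_2$ continuous on $I$. For each $i$ in a countable set, let $d_i\ge1$. For $0\le k\le d_i$, let $p_{ik}(x,b)$ be a polynomial in $b$ of degree at most $k$, whose coefficients are bounded Borel functions of $x$. Denote its coefficient of $b^k$ by $c_{ik}(x)$. Suppose that*
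$$\sum_{k=0}^{d_i}b^k\int_I\chi^{(d_i-k)}(x)\,e^{q(x,b)}\,p_{ik}(x,b)\,\lambda(dx)=0\tag{11}$$
*for all $i$, all $b>0$ and all $\chi\in C_c^\infty(I)$. Then there are $x_0\in I$ and $c\in\mathbb R$ such that*
$$\sum_{k=0}^{d_i}(-c)^{d_i-k}\,c_{ik}(x_0)=0\qquad\text{for all }i.$$

*Proof.* If all coefficients of all $p_{ik}$ vanish $\lambda$-almost everywhere, take $c=0$ and a point $x_0$ at which they all vanish. Otherwise fix an index $i$ for which this is not the case. Let $k_0$ be the smallest $k$ for which some coefficient of $p_{ik}$ does not vanish $\lambda$-almost everywhere. Then $k_0<d_i$, since otherwise (11) would give $p_{ik_0}(\cdot,b)\lambda=0$ for all $b>0$.

*Step 1: regularity.* Consider the locally finite signed measure $e^{q(\cdot,b)}p_{ik_0}(\cdot,b)\lambda$. By (11), its distributional derivative of order $d_i-k_0$ is a linear combination of derivatives of lower order of locally finite measures. Integrating $d_i-k_0-1$ times shows that its first derivative is a locally finite measure. Hence
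$$e^{q(\cdot,b)}\,p_{ik_0}(\cdot,b)\,\lambda=f_b(x)\,dx,$$
where $f_b$ is right-continuous and locally of bounded variation.

Polynomial interpolation at $b=1,\dots,k_0+1$ gives
$$p_{ik_0}(x,b)\,\lambda(dx)=R(x,b)\,dx,\qquad R(x,b)=\sum_{j=0}^mr_j(x)\,b^j.$$
Here each $r_j$ is a linear combination of the functions $e^{-q(\cdot,b)}f_b$, $b=1,\dots,k_0+1$, and $m$ is chosen so that $r_m$ is not identically zero. Each $r_j$ is right-continuous, with at most countably many discontinuities. By right-continuity, $f_b=e^{q(\cdot,b)}R(\cdot,b)$ everywhere, and $r_m$ is nonzero on some interval. So there is a point $x_1$ at which all $r_j$ are continuous and $r_m(x_1)\ne0$.

Consider the smooth map from $\mathbb R^{m+3}$ to itself given by
$$\Theta(r_0,\dots,r_m,q_1,q_2)=\Big(e^{bq_1+b^2q_2}\sum_{j=0}^mr_jb^j\Big)_{b=1,\dots,m+3}.$$
Let $(\dot r_0,\dots,\dot r_m,\dot q_1,\dot q_2)$ be in the kernel of its differential at a point with $r_m\ne0$. The polynomial
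$$\sum_j\dot r_jb^j+(b\dot q_1+b^2\dot q_2)\sum_jr_jb^j$$
has degree at most $m+2$ and has $m+3$ zeros, so it vanishes identically. Its two highest coefficients give $\dot q_2=0$ and then $\dot q_1=0$, after which all $\dot r_j=0$.

Thus $\Theta$ has a Lipschitz local inverse around the point that corresponds to $x_1$. By continuity at $x_1$, on a small interval $I'\ni x_1$ the functions $q_1$ and $q_2$ are Lipschitz functions of $(f_1,\dots,f_{m+3})$. They are therefore of bounded variation on $I'$.

After shrinking $I'$, we also have $r_m\ne0$ on $I'$. Since $r_m\,dx$ is absolutely continuous with respect to $\lambda$, the density $\ell$ of the absolutely continuous part of $\lambda$ is positive Lebesgue almost everywhere on $I'$.

*Step 2: rescaling.* Choose $x_0\in I'$ such that $\ell(x_0)>0$ and $q_1,q_2$ are differentiable at $x_0$. Require also that (10) holds at $x_0$ for $\lambda$ and for all the countably many measures $c_{ik}\lambda$, with densities $\ell$ and $c_{ik}\ell$. Lebesgue almost every point of $I'$ qualifies. Put $c=q_2'(x_0)$.

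Let $\zeta\in C_c^\infty(\mathbb R)$ be nonnegative and not identically zero. For any index $i$ and large $b$, insert $\chi(x)=\zeta\{b^2(x-x_0)\}$ in (11) and divide by $b^{2d_i-2}e^{q(x_0,b)}$. This gives
$$\sum_{k=0}^{d_i}b^2\int\zeta^{(d_i-k)}\{b^2(x-x_0)\}\;e^{q(x,b)-q(x_0,b)}\;b^{-k}p_{ik}(x,b)\,\lambda(dx)=0 .$$
Put $y=b^2(x-x_0)$. As $b\to\infty$, uniformly for $y$ in the support of $\zeta$,
$$q(x,b)-q(x_0,b)=cy+o(1),\qquad b^{-k}p_{ik}(x,b)=c_{ik}(x)+O(1/b).$$
By (10) and integration by parts, the limit of the equation is
$$0=\ell(x_0)\sum_{k=0}^{d_i}c_{ik}(x_0)\int\zeta^{(d_i-k)}(y)\,e^{cy}\,dy=\ell(x_0)\Big\{\int\zeta(y)e^{cy}\,dy\Big\}\sum_{k=0}^{d_i}(-c)^{d_i-k}c_{ik}(x_0).$$
The first two factors on the right are positive, which proves the lemma. □
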